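# A Gaussian field selects the long-lived states of low-gain majority networks with spread-out small-world wiring

Claude

*Autonomous unpublished manuscript*

**Abstract.** Degree-based theories allow a majority network two outcomes, all active or all silent. Simulations of spatial networks wired by synaptic crowding show a third: long-lived non-absorbing states near the basin boundary. We derive the limiting probabilities of all three for deterministic majority dynamics on a fixed random directed network. The $N$ nodes lie on a torus, have bounded in-degree, and break ties symmetrically. Their inputs are drawn independently from a crowding or Kleinberg kernel that is flattened over the nearest $L$ sites, where $L$ grows faster than every power of $\log N$. For $L=N^{o(1)}$ and mean-field gain $1<\lambda<\mathrm e$, we prove that a random initial state with bias $O(N^{-1/2})$ evolves, apart from an arbitrarily small fraction of nodes, into the sign of an explicit Gaussian field with a power-law spectrum. This pattern persists for a time polynomial in $N$. Mixed outcomes have positive limiting probability although clustering vanishes. Rewiring a fraction $\rho$ of the edges removes them exactly when $\rho\log N\to\infty$. For $\lambda>\mathrm e$ and weak rewiring, local fluctuations instead outgrow the global mode.

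## I. Introduction

A recurrent network prepared near a basin boundary makes its decision by amplifying microscopic fluctuations. For a class of spatial majority networks, we show that the amplified object is a random function of position. Its sign determines which regions become active, and its zeros determine whether the network reaches a common decision.

The question comes from Fukushima's synaptic-crowding model [1]. There, a neuron meets candidates nearest first and accepts them with a probability that decreases with its current in-degree. This produces a connection kernel of order $|x|^{-D}$ in dimension $D$, the kernel of Kleinberg's navigable small world [2]. On the basis of simulations and a binomial Markov closure, Ref. [1] proposes that degrees set the basin boundary and that clustering sets the frequency of long-lived non-absorbing outcomes. The closure cannot represent those outcomes, so their probability, shape and lifetime were left open.

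The closure belongs to the tradition of statistical neurodynamics and annealed approximations [3,4], which in effect redraw the edges at each step. Following a lead of order $\sqrt N$ on a fixed graph is much harder. For undirected random graphs, Goel and Sah [5] recently did so at degrees at least $N^\varepsilon$, where boundedly many steps suffice. At bounded degree the decision takes of order $\log N$ steps. By then the dependency tree of one node has more than $N$ leaves, so a tree approximation does not apply.

Incomplete ordering on Watts–Strogatz networks has been observed numerically [6,7]. Bierwirth and Lengler [8] proved that prepared interfaces survive in a mean-field model of a spatial network. The idea that a system leaves an unstable state along the sign of a Gaussian field is established for Glauber–Kawasaki and Kac dynamics [9,10] and for the Allen–Cahn equation [11]. Those models have one interaction scale and no frozen random wiring. We know of no earlier limit law of this kind for deterministic dynamics on a sparse spatial random graph.

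Our ensemble differs from that of Ref. [1]. Degrees are bounded, inputs are sampled independently from the kernel, ties are symmetric, and the kernel has a short-distance cutoff $L$ that exceeds every power of $\log N$.

**Testable predictions.** For this ensemble, with $L=N^{o(1)}$ and gain $1<\lambda<\mathrm e$, the results imply the following as $N\to\infty$.

1. **Collapse of basin curves.** Outcome probabilities depend on the initial bias through its product with $\sqrt N$, and on the degree distribution only through $\lambda$.
2. **Exponential effect of shortcuts.** The area under the limiting curve of mixed outcomes is proportional to the limit of $N^{-\rho/(2\log\lambda)}$.
3. **Spectrum before saturation.** Without rewiring, the growing pattern has power of order $|\nu|^{-D/\log\lambda}$ at spatial frequency $\nu$.

**Contributions.** Under the assumptions of Sec. II: (i) we identify the selected pattern at low gain and prove that it persists (Theorem 1); (ii) we locate the gain at which this mechanism changes (Theorem 2); (iii) we obtain the basin probabilities and the rewiring crossover (Corollary 3); (iv) we bound the error of the spatial mean-field equation on the fixed network, accurately enough to follow a signal of size $N^{-1/2}$ (Appendices B and C).

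## II. Model

### A. Spread-out wiring rule

Let $V=(\mathbb Z/n\mathbb Z)^D$, with $N=n^D$ nodes and Euclidean torus distance $|x|$. Put $\ell=\log N$. The cutoff $L=L_N$ satisfies

$$\frac{\log L}{\log\ell}\to\infty,\qquad \frac{\log L}{\ell}\to\gamma\in[0,1). \tag{1}$$

For example, $L=\exp((\log\log N)^2)$ is allowed. Put $\Lambda=\log(N/L)$. Let $K_0$ be a probability distribution on $V$ that is a nonincreasing function of $|x|$. We assume, uniformly in $x$ and $0\le r\le n$,

$$K_0(x)\asymp\frac1{\Lambda(L+|x|^D)},\qquad \sum_{|x|>r}K_0(x)=\frac1\Lambda\Big(\log\frac N{L+r^D}+O(1)\Big). \tag{2}$$

One example is the flattened Kleinberg kernel $K_0(x)\propto(L+|x|^D)^{-1}$. Another is the normalized acceptance profile of nearest-first crowding, when a node with $r$ inputs accepts the next candidate with probability $L^{-1}\mathrm e^{-\alpha r}$ and $\alpha>0$ is fixed (Appendix A).

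Rewiring with probability $\rho=\rho_N$ gives the kernel

$$K=(1-\rho)K_0+\rho/N.$$

We also write $K(i,j)=K(j-i)$. Each node $j$ independently draws an in-degree from a fixed law $P$ on $\{1,\dots,k\}$, with $P(1)+P(2)<1$. It then draws that many inputs independently from $K(j,\cdot)$. Repeated inputs and self-inputs are allowed. The network is drawn once.

### B. Threshold dynamics

States $s_j(t)\in\{\pm1\}$ update synchronously to the majority of their inputs. A node of even degree breaks ties by ignoring its last input. The initial states are independent of each other and of the network, with mean $b/\sqrt N$ for a fixed $b\in\mathbb R$. We write $\bar x(t)$ for the active fraction and $y_t=Ks(t)$ for the local field.

Let $F(y)$ be the mean output of a node whose inputs are independent with mean $y$. If $d^\circ$ is the largest odd integer not exceeding $d$, then $F(0)=0$ and

$$F'(y)=\sum_dP(d)\,\lambda_{d^\circ}(1-y^2)^{(d^\circ-1)/2},\qquad \lambda_{2m+1}=(2m+1)\binom{2m}{m}4^{-m}. \tag{3}$$

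The *gain* is $\lambda=F'(0)>1$. Define

$$T=\Big\lfloor\frac{\ell}{2\log\lambda}\Big\rfloor,\qquad \sigma=\lim\frac T\Lambda=\frac1{2(1-\gamma)\log\lambda},\qquad \mu=\lim\rho T\in[0,\infty], \tag{4}$$

assuming that the last limit exists. A bias of size $N^{-1/2}$ needs about $T$ steps to reach order one.

## III. The pattern selected near the basin boundary

### A. Linear amplification defines a Gaussian field

For nonzero integer frequencies $\nu\in(-n/2,n/2]^D$, Appendix A gives

$$\hat K_0(\nu)=1-\frac{\min(D\log|\nu|,\Lambda)+O(1)}{\Lambda}. \tag{5}$$

We assume that $\psi(\nu)=\lim\Lambda(1-\hat K_0(\nu))$ exists for every $\nu$. By Eq. (5) this always holds along subsequences, and $\psi(\nu)=D\log|\nu|+O(1)$. For the flattened Kleinberg kernel the full limit exists. On a ring it is $\int_0^{1/2}(1-\cos2\pi\nu x)\,dx/x$.

Thus a fixed spatial mode loses only a constant factor to the uniform mode during $T$ steps, provided $\mu<\infty$. This motivates the following fields on the unit torus $\mathbb T^D$:

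$$Y(x)=\sum_{\nu\ne0}\mathrm e^{-\sigma\psi(\nu)}Z_\nu\mathrm e^{2\pi i\nu\cdot x},\qquad X=b+\kappa\,(Z_0+\mathrm e^{-\mu}Y),\qquad \kappa=\frac{\lambda}{\sqrt{\lambda^2-1}}. \tag{6}$$

Here the $Z_\nu$ are the Fourier coefficients of real standard white noise. Up to bounded factors, $Y$ has the spectrum $|\nu|^{-2D\sigma}$ of a fractional Gaussian field [12]. It is continuous when $\sigma>1/2$.

Saturation is described by

$$\Phi(z)=\lim_{i\to\infty}F^{\circ i}(\lambda^{-i}z),$$

which is odd, nondecreasing, and tends to $\pm1$ at $\pm\infty$.

### B. The network adopts the sign of the field

**Theorem 1.** *Under the assumptions above, let $\sigma>1/2$. There are random continuous functions $X_N$ on $\mathbb T^D$, determined by the network and its initial state, that converge in law to $X$ in the uniform norm and have the following properties.*

*(a) For each fixed integer $r$, at time $t=T+r$,*

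$$\max_j\big|y_t(j)-\Phi\big(\lambda^tN^{-1/2}X_N(j/n)\big)\big|\to0\quad\text{in probability.}$$

*(b) For each $\varepsilon>0$ there are $r$ and $c>0$ such that, for large $N$, the following holds with probability at least $1-\varepsilon$. Outside a set of at most $\varepsilon N$ nodes,*

$$s_j(t)=\operatorname{sign}X_N(j/n)\qquad\text{for all }T+r<t\le N^c,$$

*and the same holds for all $t>T+r$ if $X_N$ has no zero.*

For $L=N^{o(1)}$, the condition $\sigma>1/2$ reads $\lambda<\mathrm e$. Since $\lambda_{11}\approx2.707$, it holds for every admissible degree law with $k\le12$.

### C. The mechanism changes at a critical gain

**Theorem 2.** *Let $b=0$.*

*(a) If $\sigma>1/2$, then for each $\varepsilon>0$ there is $c>0$ such that $\mathbb E\,y_t(j)^2\le L^{-c}$ for all $t\le(1-\varepsilon)T$ and large $N$.*

*(b) If $\sigma<1/2$ and $\mu<\infty$, there are $c>0$ and times $t\le(1-c)T$ at which $\mathbb E\,y_t(j)^2\ge L^{-o(1)}$, while $\mathbb E(\bar x(t)-\tfrac12)^2\le N^{-c}$.*

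Above the threshold, local fields therefore rise far above their initial size, which is at most of order $L^{-1/2}$, while the total activity is still balanced.

## IV. Basin probabilities and shortcut rewiring

**Corollary 3.** *Let $\sigma>1/2$, $t_N-T\to\infty$ and $t_N=N^{o(1)}$. Then $\bar x(t_N)$ converges in law to the volume of $\{X>0\}$. This limit equals $1$, equals $0$, or lies strictly between them with probabilities*

$$u_+(b)=\mathbb P(\min X>0),\quad u_-(b)=\mathbb P(\max X<0),\quad u_{\rm mix}(b)=\mathbb P(\min X<0<\max X).$$

*If $\mu<\infty$, then $u_{\rm mix}(b)>0$ for every $b$, and*

$$\int_{\mathbb R}u_{\rm mix}(b)\,db=\kappa\,\mathrm e^{-\mu}\,\mathbb E(\max Y-\min Y). \tag{7}$$

*If $\mu=\infty$, then $u_{\rm mix}=0$ and $u_+(b)=\mathbb P(Z_0<b/\kappa)$.*

*Proof.* The variable $Z_0$ has a positive density and is independent of the nonconstant field $Y$. Hence, almost surely, the zero set of $X$ has volume zero and neither extremum of $X$ is zero. The convergence now follows from Theorem 1(b). The same independence gives $u_{\rm mix}>0$ when $\mu<\infty$. For given $Z_0$ and $Y$, the values of $b$ at which $X$ changes sign form an interval of length $\kappa\mathrm e^{-\mu}(\max Y-\min Y)$. Taking expectations gives Eq. (7). ∎

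The curve $\mathbb P(Z_0<b/\kappa)$ is the one obtained by linearizing the binomial closure of Ref. [1]. In that closure each step multiplies the bias by $\lambda$ and adds independent noise of variance $1/N$.

For $\rho=1$ the network does not depend on $L$, so we may take $\gamma$ close to $1$. The Gaussian basin curve therefore holds on the fully random directed graph for every admissible degree law, with no upper bound on the gain.

## V. Discussion

### A. Summary: separate roles of degrees and geometry

The degree law enters the limiting outcome through the single number $\lambda$. Geometry enters through $\psi$ and $\gamma$, and shortcuts through $\mu$. For $\sigma>1/2$, the degree-only basin curve is correct exactly when $\rho\log N\to\infty$.

### B. Mixed outcomes do not require clustering

In our ensemble a given node lies on a triangle with probability $O(1/L)$, yet mixed outcomes have positive limiting probability. Their cause is the scarcity of macroscopic edges. Log-uniform lengths give such edges a share of order $1/\log N$, and the decision takes of order $\log N$ steps. A chain of influence thus crosses the system only a bounded number of times on average, and distant regions can decide differently. Rewiring suppresses mixed outcomes by adding crossings. Clustering may still contribute at the sizes simulated in Ref. [1].

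### C. Limitations and future directions

The proofs need the cutoff (1), bounded degrees and symmetric ties. They do not cover the original ensemble of Ref. [1], which has $L=1$ and, at fixed $\alpha$, degrees of order $\log N$. Agreement is proved up to a small fraction of nodes, and the lifetime $N^c$ is only a lower bound. We give no convergence rate. The final state for $\sigma\le1/2$ remains open. At $\sigma=1/2$ the spectrum in Eq. (6) is that of a log-correlated field.

## Appendix A: Kernel estimates

Throughout the appendices $N$ is large, and $c,C$ are positive constants independent of $N$ that may change between occurrences. We take $b=0$ until Appendix E.3. The norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$ use counting measure on $V$. For a kernel they refer to one row.

### 1. The crowding kernel satisfies Eq. (2)

Scan all $N$ sites nearest first, in random order within equal-distance shells. Let $J_m$ be the number accepted among the first $m$, and let $p_m$ be the acceptance probability at rank $m$. As in Ref. [1], a one-step recursion and Markov's inequality for the $r$th acceptance time give

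$$\mathbb E\,\mathrm e^{\alpha J_m}=1+(\mathrm e^\alpha-1)m/L,\qquad \mathbb P(J_m<r)\le CL\mathrm e^{\alpha r}/m.$$

Hence $\sum_{i\le m}p_i=\mathbb EJ_m=\alpha^{-1}\log(1+m/L)+O(1)$.

Jensen's inequality gives $p_m\ge c/(L+m)$. The sequence $p_m$ is nonincreasing and at most $1/L$, and its sum over $(m/2,m]$ is bounded. So $p_m\le C/(L+m)$. Since $x$ has rank of order $1+|x|^D$, Eq. (2) follows.

The process $J_m$ is a version of Morris's approximate counter, whose moments have log-periodic corrections [13]. This is why we allow subsequences in defining $\psi$.

### 2. Proof of Eq. (5)

Put $r=n/|\nu|$. On $|x|\le r$, replacing the Fourier character by $1$ costs at most $C\sum_{|x|\le r}K_0(x)|x|/r=O(1/\Lambda)$. By Eq. (2), the mass of this ball is the right side of Eq. (5).

Let $K_1=K_0\mathbf 1_{|x|>r}$. Choose $u\in V$ with $|u|\le Cr$ and $\nu\cdot u/n\in[\frac14,\frac34]$ modulo $1$. Then

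$$|\hat K_1(\nu)|\le\sum_x|K_1(x)-K_1(x+u)|.$$

Sites with $|x|\le Cr$ contribute $O(1/\Lambda)$. For the others, use monotonicity and sum by parts over shells of width $Cr$. The result is at most $C\sum_{a\ge1}a^{D-2}r^D/(\Lambda a^Dr^D)=O(1/\Lambda)$. ∎

### 3. Growth of the linearized dynamics

For $m\ge1$ put $a_m=\lambda^m\|K^m\|_2$, and let $T_*=\max\{m:a_m\le1\}$.

**Lemma 4.** *There is $c\in(0,\frac14)$ such that, with $g=L^{-c}$ and $\tau=\lfloor c\ell\rfloor$, the following hold.*

*(i) $\displaystyle\sum_{1\le m\le3T_*/2}\lambda^mk^{\min(m,\tau)}\|K^m\|_\infty\le g$.*

*(ii) The sequence $a_m$ is log-convex, $a_1\le g$, $a_{m+1}\le\lambda a_m$, and $c\ell\le T_*\le T$. Also $a_{m-1}\le\mathrm e^{-c}a_m$ for $m\ge T_*-c\ell$.*

*(iii) If $\sigma>1/2$, then $a_m\asymp\lambda^m/\sqrt N$ for $m\ge(1-c)T$, so $T_*=T-O(1)$. If $\sigma<1/2$ and $\mu<\infty$, then $T_*\le(1-c)T$.*

*Proof.* Parseval's identity gives $a_m^2=\lambda^{2m}N^{-1}\sum_\nu\hat K(\nu)^{2m}$. This implies log-convexity, $a_{m+1}\le\lambda a_m$ and $a_m\ge\lambda^m/\sqrt N$. Also $\|K\|_2^2\le\|K\|_\infty\le C/L$.

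By Eq. (5), at most $C\mathrm e^{(1-u)\Lambda}$ frequencies have $|\hat K|\ge u$ when $u\ge C/\Lambda$. Group these by the value of $|\hat K|$, in intervals of length $1/\Lambda$. For $m\ge2$, the remaining frequencies contribute at most $(C/\Lambda)^{m-2}\|K\|_2^2$ to $N^{-1}\sum|\hat K|^m$. Therefore

$$\|K^m\|_\infty\le\frac{C\ell^2}{L}\max_{u\ge0}u^m\mathrm e^{-u\Lambda}=\frac{C\ell^2}{L}\Big(\frac m{\mathrm e\Lambda}\Big)^m,$$

and this bound also holds for $m=1$.

Let $m_0=\lfloor\Lambda/(2k\lambda)\rfloor$. The terms of (i) with $m\le2m_0$ sum to at most $C\ell^2/L$, and $a_{m_0}\le\mathrm e^{-m_0}$. Convexity gives $a_m\le\mathrm e^{-c(T_*-m)}$ on $[m_0,T_*]$. For $2m_0\le m\le3T_*/2$, the Cauchy–Schwarz inequality then gives

$$\lambda^m\|K^m\|_\infty\le a_{\lfloor m/2\rfloor}a_{\lceil m/2\rceil}\le N^{-c}.$$

Taking $\tau/\ell$ small proves (i).

We have $a_m\ge\lambda^{m-T_*-1}$ for $m\le T_*$. So $\log a_m$ rises by at least $m_0/2$ between $m_0$ and $T_*-c\ell$, if $c$ is small. Convexity completes (ii).

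For $m\asymp\ell$, Eq. (5) gives

$$|\hat K(\nu)|^m\le C|\nu|^{-Dm/\Lambda}\qquad(\nu\ne0). \tag{A1}$$

The squares are summable when $2m/\Lambda\ge1+c$, which proves the first part of (iii). If $\sigma<1/2$ and $\mu<\infty$, keep only the frequencies with $|\nu|^D\le\mathrm e^{\epsilon\Lambda}$. For $m\le T$ and small $\epsilon$,

$$\sum_\nu\hat K(\nu)^{2m}\ge c\,\mathrm e^{\epsilon\Lambda}(1-\epsilon)^{2T}\ge N^{c}.$$

This proves the second part. ∎

From now on $g$ and $\tau$ are fixed. All estimates in Appendices B and C concern times $t\le\bar T=\lfloor4T_*/3\rfloor$.

## Appendix B: Damage spreading on the fixed network

### 1. Notation

Write $\|\Psi\|_{(p)}=(\mathbb E|\Psi|^p)^{1/p}$. We write $\Psi\prec a$ if for every $B$ there is $C$ such that $\|\Psi\|_{(p)}\le\ell^Ca$ for all $p\le\ell^B$, uniformly in the other parameters. This relation is preserved by maxima over polynomially many variables.

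A probability is *negligible* if it is $O(\mathrm e^{-\ell^B})$ for every $B$. By Eq. (1), $g$ is smaller than every power of $1/\ell$. So $\Psi\prec g$ implies that $\mathbb P(|\Psi|>\sqrt g)$ is negligible.

Give each node $k$ *slots*, pointing to independent sites $I_{j,1},\dots,I_{j,k}$ with law $K(j,\cdot)$. Let its rule $f_j$ be the majority of a uniformly chosen set of $d_j^\circ$ slots. This does not change the law of the dynamics. When slots carry independent values of mean $y$, each slot is pivotal with probability $F'(y)/k\le\lambda/k$.

Put $\omega_j=(I_j,f_j,s_j(0))$, and let $\omega_j'$ be an independent *spare* copy. The *data* at $j$ are $\zeta_j=(\omega_j,\omega'_j)$. A superscript $[v]$ means that $\zeta_v$ has been resampled. Let $s^{(j)}$ be the trajectory with $\omega_j$ replaced by $\omega_j'$. For fixed $t$, define

$$\tilde s_j=f_j\big(s^{(j)}_{I_j}(t)\big).$$

### 2. Clamping and strands

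For $U\subset V$, let $s^{U,\pm}$ be the trajectories with $U$ clamped at $\pm1$ at all times. They do not depend on the data in $U$. Let $\mathcal D^U_u$ be the set where they differ at time $u$. By monotonicity, every trajectory that has the given initial values and rules outside $U$ lies between them.

A slot of $x$ is *$U$-open at time $u$* if it is pivotal for some values of the other slots lying between those supplied by $s^{U,-}(u)$ and $s^{U,+}(u)$. Enlarging $U$ preserves openness.

Suppose $x\in U$, and condition on the data outside $U$ and on the endpoint of the slot. Then

$$\mathbb P(\text{the slot is $U$-open at time }u)\le\lambda/k+k\,K(x,\mathcal D^U_u). \tag{B1}$$

Indeed, unless another slot lands in $\mathcal D^U_u$, an open slot is pivotal in $s^{U,+}(u)$.

A *$U$-strand* is a walk $x_0,\dots,x_m$ along slots, with $0\le m\le t+1$, subject to two conditions.

- Its first step may use any actual or spare slot.
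- For some $u\le t$ and every $1\le r<m$, the step from $x_r$ uses an actual slot that is $U$-open at time $u-r$.

Strands may revisit nodes, and subwalks of strands are strands. Write $j\rightsquigarrow v$ if there is a $\{j,v\}$-strand from $j$ to $v$. Stopping at the first visit to $v$ shows that this event does not depend on $\zeta_v$. Write $j\circlearrowleft$ if there is a $\{j\}$-strand of positive length from $j$ to itself.

Suppose two trajectories have the given initial values and rules outside $U$, and differ at $x\notin U$ at time $u$. Then $u\ge1$. Changing the slot values one at a time finds a $U$-open slot whose endpoint differs at time $u-1$. Tracing backward gives three facts.

- **(T1)** If $x\in\mathcal D^S_t$, there is an $S$-strand from $x$ to $S$.
- **(T2)** If resampling $\zeta_v$ changes $s_j(t)$, $s_j(t+1)$ or $\tilde s_j$, then $j\rightsquigarrow v$.
- **(T3)** If $s_j(t+1)\ne\tilde s_j$, then $j\circlearrowleft$.

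For $\tilde s_j$ in (T2), the trace may return to $j$ and leave by a spare slot. We then keep only the part after its last visit to $j$.

### 3. Moment bounds for strands

A *weight* is a function $w\ge N^{-2}$ on $V$, bounded by a constant. It is *regular* if $w(x+u)\ge c\,w(x)$ whenever $|u|^D\le L$. The rows of $K^m$, $m\ge1$, are regular weights with a common constant. Put

$$\Gamma=\sum_{m=1}^{t+1}\lambda^mK^m,\qquad h=w+\Gamma w.$$

**Lemma 5.** *Let $w$ be a weight and $v\in R\subset V$.*

*(a) For each $B$, $K(i,\mathcal D^S_t)\prec g$ uniformly in $i$ and in $|S|\le\ell^B$.*

*(b) $\mathbb E\big[\sum_jw_j\mathbf 1\{j\rightsquigarrow v\}\mid\zeta_R\big]\prec\max_Rh$.*

*(c) If $w$ is regular, $\mathbb E\big[\sum_jw_j\mathbf 1\{j\rightsquigarrow v,\ j\circlearrowleft\}\mid\zeta_R\big]\prec\max_R(w+gh)$.*

*(d) $\sum_{i,j}w_iw_j\mathbf 1\{i\rightsquigarrow j\}\prec w\cdot h+\|h\|_\infty^2$.*

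*Proof.* **Step 1: diagrams.** Fix an integer $p\le\ell^B$. Take $p$ replicas of the data that coincide on $R$ and are independent elsewhere. The $p$th moment of a conditional expectation given $\zeta_R$ is the expectation of the product over replicas. We use $R=V$ in (a) and (d), $S=\{v\}$ in (b) and (c), and $S=\emptyset$ in (d).

A *vertex* is either a site in $R$, or a site outside $R$ together with a replica. Distinct vertices carry independent data. An *edge* is a slot of a vertex together with its endpoint. Step 3 extracts from each replica at most two strands of positive length, called *pieces*, with the following property:

> The interior of a piece avoids its own endpoints and all vertices of earlier pieces, and no edge belongs to two pieces.

Consider the directed graph of the distinct edges of a piece, treating its start and end as different even if they coincide. An interior vertex is *ordinary* if it has one incoming and one outgoing edge in this graph. Ordinary vertices form chains, which the piece can only traverse from end to end. Label each chain by the time of one traversal. This assigns to every ordinary vertex a time at which its slot is open.

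The labelled graph is the *skeleton* of the piece. Its *value* is the product of $K$ over its edges, times $\lambda/k$ for each ordinary vertex.

A *diagram* is a list of skeletons with their replicas. Its *support* $U$ consists of $S$ and all sites that it uses. It is *present* if its edges exist and its ordinary slots are $U$-open at their labelled times.

Suppose (a) is known at the labelled times. Condition on the data outside $U$ in all replicas. Except with negligible probability, all the quantities $K(x,\mathcal D^U_u)$ at those times are at most $\sqrt g$. The remaining vertex data are independent. At most $2p$ ordinary vertices have another slot used by a later piece, and we discard their openness conditions. By Eq. (B1),

$$\mathbb P(\text{present})\le2k^{2p}\prod\text{values}+\text{negligible}. \tag{B2}$$

There are at most $\exp(\ell^{B+3})$ diagrams, so the negligible terms do not affect any bound below.

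If (a) is known only up to time $t-\tau$, we omit the factor $\lambda/k$ at vertices with later labels. Each piece has fewer than $\tau$ such vertices.

**Step 2: summing over skeletons.** We claim that

$$\sum_{\text{skeletons from }x\text{ to }z}\text{value}\le C\ell\,\Gamma(x,z). \tag{B3}$$

When the late factors are omitted, the claim holds with $\Gamma$ replaced by

$$\Gamma^*=\sum_{m=1}^{t+1}\lambda^mk^{\min(m,\tau)}K^m.$$

Every edge of a skeleton lies on a walk from $x$ to $z$. Start with a simple path from $x$ to $z$. While edges remain, choose one that leaves a vertex already built, and continue by a shortest path back to the built part. This constructs the skeleton by adding some number $r$ of *ears*, that is, paths with old endpoints and new interiors.

There are at most $2r$ nonordinary interior vertices and at most $3r+1$ chains. The ear endpoints and time labels can thus be chosen in at most $(C\ell)^{5r+1}$ ways.

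A constituent path of length $m$ has at most $2k^m$ choices of slots. With its factors $\lambda/k$, it contributes at most $2k\lambda^m$, or $2k\lambda^mk^{\min(m,\tau)}$ if late factors are omitted. The nonordinary vertices cost a further $k^{2r}$ in total.

Now sum over the interior sites of the ears, from last to first. An ear of length $m$ gives at most $\|K^m\|_\infty$. By Lemma 4(i), summing over its length gives at most $2kg$. The initial path gives at most $2k\Gamma(x,z)$, or $2k\Gamma^*(x,z)$. Since $\sum_r(C\ell^5g)^r\le2$, the claim follows.

**Step 3: extracting pieces.** We process the replicas in order and then sum Eq. (B2) in reverse order. It suffices to bound the sum for one replica uniformly over the earlier skeletons. The set defining each strand's openness will lie in the support, so each extracted diagram is present.

Let $O\subset R$ consist of $S$ and the vertices of earlier pieces that lie in $R$. Both $O$ and the current support have at most $C\ell^{B+1}$ elements.

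*Parts (a) and (b).* Stop the strand from $j$ at its first vertex in $O$. Start it at its last visit to $j$ before then. The piece is empty if $j\in O$. By Eq. (B3), the sum over $j$ and over skeletons is at most

$$C\ell\sum_{o\in O}(w+\Gamma w)(o)\le\ell^C\max_Rh. \tag{B4}$$

For (a), use (T1) with $w=K(i,\cdot)$ and with $\Gamma^*$ in place of $\Gamma$. By Lemma 4(i), $w+\Gamma^*w\le g$. Hence (a) at time $t$, for all $B$, follows from (a) at times up to $t-\tau$, for all $B$. No hypothesis is needed when $t<\tau$. Since $\bar T/\tau$ is bounded, a bounded number of rounds proves (a). Equation (B4) then proves (b).

*Part (c).* Extract the same first piece. Suppose $j$ was already in the support. Regularity of $w$ and $\Gamma$ gives $w_j\Gamma(j,o)\le CL^{-1}h(o)$. These $j$ therefore contribute at most $\ell^C\max_R(w+h/L)$.

Otherwise, add the first piece to the support. Take the closed strand at $j$, and keep the part from its last support site before the end. No recorded edge ends at the site $j$, and the interior of this part avoids the support. It is therefore a valid second piece. Summing over its start and skeleton gives at most $\ell^C\|\Gamma\|_\infty\le\ell^Cg$. Multiplying by Eq. (B4) proves (c).

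*Part (d).* If $i=j$, record nothing. If the strand from $i$ to $j$ avoids $O$, trim it to one piece. These cases contribute at most $C\ell\,w\cdot h$.

Otherwise extract the piece from $i$ to $O$ as before, and add its vertices to $O$. Then extract the part from the strand's last vertex in the enlarged $O$ to its next visit to $j$. Either part may be empty. By the symmetry of $K$, each sum is at most $\ell^C\|h\|_\infty$. ∎

## Appendix C: Accuracy of the spatial mean-field equation

The Efron–Stein inequality overestimates local fluctuations here, because a single state depends chaotically on the data. We instead reveal the nodes in order of increasing expected influence. This is why Lemma 5 involves a maximum over $R$ only.

**Lemma 6.** *Let $\Psi$ be a centered function of the data, and let $\chi>0$ on $V$. Suppose $|\Psi-\Psi^{[v]}|\le\Delta_v+\Delta_v^{[v]}$, where $\Delta_v\ge0$ and $\mathbb E[\Delta_v\mid\zeta_R]\prec\max_R\chi$ whenever $v\in R$. Then $\Psi\prec\|\chi\|_2$.*

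*Proof.* Reveal the data in increasing order of $\chi$. If $R$ is the set revealed up to and including $v$, the martingale increment is $\mathbb E[\Psi-\Psi^{[v]}\mid\zeta_R]$. Its absolute value is at most

$$\mathbb E[\Delta_v\mid\zeta_R]+\mathbb E[\Delta_v\mid\zeta_{R\setminus v}]\prec\chi(v).$$

Burkholder's inequality [14], whose constant is polynomial in $p$, and Minkowski's inequality finish the proof. ∎

Put $A_t=\max_{m\le t+2}a_m$.

**Proposition 7.** *Let $w$ be a weight and $|\phi|\le w$. Then*

$$\phi\cdot s(t)\prec\|h\|_2,\qquad \|y_t\|_\infty\prec A_t, \tag{C1}$$

$$w\cdot\big(F(y_t)-\lambda y_t\big)\prec A_t^2\|h\|_2. \tag{C2}$$

*If $w$ is regular, then also*

$$w\cdot\big(s(t+1)-F(y_t)\big)\prec\big(\|w\|_2\|h\|_2\big)^{1/2}+g\|h\|_2. \tag{C3}$$

*Proof.* Each sum below changes sign when all actual and spare initial states are flipped, so it is centered.

The first bound in Eq. (C1) follows from (T2), Lemma 5(b) and Lemma 6 with $\chi=h$. Taking $w=K(j,\cdot)$ gives the second.

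By Eq. (3), $|F'(y)-\lambda|\le Cy^2$. For Eq. (C2) we may therefore take

$$\Delta_v=C\|y_t\|_\infty^2\sum_x(Kw)_x\mathbf 1\{x\rightsquigarrow v\}.$$

For moments of order at most $\ell^B$, discard the event $\|y_t\|_\infty>\ell^CA_t$. It has probability at most $\exp(-\ell^{B+2})$ for suitable $C$. Then apply Lemmas 5(b) and 6.

For Eq. (C3), write

$$s_j(t+1)-F(y_t(j))=Q_j+\xi_j,\qquad Q_j=s_j(t+1)-\tilde s_j,\qquad \xi_j=\tilde s_j-F(y_t(j)).$$

If resampling $\zeta_v$ changes $Q_j$, then $j\rightsquigarrow v$ by (T2). Also $j\circlearrowleft$ holds before or after the resampling, by (T3). Lemmas 5(c) and 6 give

$$w\cdot Q\prec\|w\|_2+g\|h\|_2.$$

The trajectory $s^{(j)}$ is independent of $\omega_j$. Averaging $\tilde s_j$ over $\omega_j$ thus gives $F((Ks^{(j)}(t))_j)$. Averaging also over $\omega'_j$ shows that $\mathbb E[\xi_j\mid\zeta_{V\setminus j}]=0$.

We now use Chatterjee's exchangeable-pair argument [15] for $\Psi=w\cdot\xi$. Put $\tilde w=w+Kw$. By (T2),

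$$|\Psi-\Psi^{[j]}|\le\Delta_j:=C\sum_i\tilde w_i\mathbf 1\{i\rightsquigarrow j\},$$

and $\Delta_j$ does not depend on $\zeta_j$. For even $p$,

$$\mathbb E\Psi^p=\sum_jw_j\,\mathbb E\big[\xi_j\big(\Psi^{p-1}-(\Psi^{[j]})^{p-1}\big)\big]\le Cp\,\mathbb E\Big[\Psi^{p-2}\sum_jw_j\Delta_j\Big].$$

Hölder's inequality and Lemma 5(d), applied to $\tilde w$, give

$$\Psi\prec(\|w\|_2\|h\|_2)^{1/2}+\|h\|_\infty.$$

Finally, regularity gives $\|h\|_\infty\le CL^{-1/2}\|h\|_2$, and $\|w\|_2\le\|h\|_2$. ∎

## Appendix D: The linear stage and its Gaussian limit

Set

$$t_0=\big\lfloor\sqrt{\log L\,\log\ell}\big\rfloor,\qquad t_1=T_*-t_0,\qquad m_1=t_1-t_0+1.$$

Then $t_0=o(\ell)$ and $k^{t_0}=L^{o(1)}$, while $\mathrm e^{-ct_0}$ is smaller than every power of $1/\ell$.

### 1. Noise after time $t_0$ is irrelevant

We claim that, for every value of $\sigma$,

$$\big\|y_{t_1}-\lambda^{m_1-1}K^{m_1}s(t_0)\big\|_\infty\prec\mathrm e^{-ct_0}a_{t_1}. \tag{D1}$$

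By Lemma 4(ii), $\lambda^{-t_0-1}\le a_{t_1}\le\mathrm e^{-ct_0}$. Log-convexity then gives $a_m\le a_{t_1}$ for $m\le t_1$, and $a_m\le\mathrm e^{-ct_0}a_{t_1}$ for $m\le t_1-t_0$.

The difference in Eq. (D1) equals

$$\sum_{t=t_0}^{t_1-1}\lambda^{t_1-t-1}K^{t_1-t}\big(s(t+1)-\lambda y_t\big).$$

Apply Eqs. (C2) and (C3) with $w=K^m(j,\cdot)$ and $m=t_1-t$. Here $\lambda^m\|w\|_2=a_m$, $\lambda^m\|h\|_2\le C\ell a_{t_1}$ and $A_t\le\lambda a_{t_1}$. Each summand is therefore

$$\prec(a_ma_{t_1})^{1/2}+(g+a_{t_1}^2)\,a_{t_1}\le\mathrm e^{-ct_0}a_{t_1}.$$

There are $O(\ell)$ summands, which proves the claim.

### 2. Fluctuations at time $t_0$

Define

$$W_\nu=\frac{\lambda^{-t_0}}{\sqrt N}\sum_js_j(t_0)\,\mathrm e^{-2\pi i\nu\cdot j/n},\qquad W_*=\frac1{\sqrt N}\sum_js_j(0).$$

Different frequencies are orthogonal by translation invariance.

**Lemma 8.** *Uniformly in $\nu$,*

$$\lambda^{2t_0}\mathbb E|W_\nu|^2=\sum_{m=0}^{t_0}\big(\lambda\hat K(\nu)\big)^{2m}+o(1),\qquad \mathbb EW_\nu W_*=\mathbf 1_{\nu=0}+o(1). \tag{D2}$$

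*Any fixed number of variables $N^{-1/2}\phi\cdot s(t)$, with $t\in\{0,t_0\}$ and $\|\phi\|_\infty\le N^{o(1)}$, satisfy Wick's formula with error $O(N^{-1/2})$.*

*Proof.* The *cone* of $(j,t)$ consists of the nodes reached from $j$ through at most $t$ slots. It has at most $M=k^{t_0+1}$ nodes. Given the wiring, states with disjoint cones are independent and centered.

We expose cones one slot at a time and use two bounds. A new slot lands on a given site with probability at most $C/L$. Also, since $K$ is doubly stochastic, the probability that the cone of $i$ meets an already explored set $O$, summed over $i$, is at most $M|O|$.

To compute $\mathbb Es_j(t)s_i(t')$, first expose the cone of $j$. Next expose a path from $i$ to its first site $x$ in that cone, and then the rest of the cone of $i$. Summed over $i$, the probability that the cones meet and some other slot lands on a site already seen is at most $M^C/L=o(1)$.

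In the remaining case their union is a tree, with $x$ at depth $m$ from $j$ and depth $m'$ from $i$. Averaging over the side branches and the rules on the two paths gives

$$(\lambda/k)^{m+m'}\,\mathbb E[s_x(t-m)s_x(t'-m')\mid\text{wiring}].$$

The last factor is $1$ if the times agree. Otherwise it is $0$, because the two states depend on disjoint sets of initial values. There are $k^{m+m'}$ pairs of paths. Each pair meets with probability $K^{m+m'}(i,j)$, up to extra coincidences bounded as above. Hence

$$\sum_i\Big|\mathbb Es_j(t)s_i(t')-\sum_{\substack{m,m'\ge0\\t-m=t'-m'\ge0}}\lambda^{m+m'}K^{m+m'}(i,j)\Big|=o(1).$$

Taking Fourier transforms proves Eq. (D2).

Odd moments vanish by symmetry. For even $p$, a product of $p$ states has conditional mean zero unless every cone meets another. Group overlapping cones into clusters. Exposing each cluster in a connected order shows that the expected number of $p$-tuples with $r$ clusters is at most $M^CN^r$.

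Tuples with $r<p/2$ thus contribute $N^{-1+o(1)}$ after normalization. The other contributing tuples form $p/2$ disjoint pairs. Disjoint explorations have the same probabilities as explorations in independent networks. Dropping disjointness there adds only tuples with fewer clusters, which obey the same bound. This is Wick's formula. ∎

### 3. Proof of Theorem 2

For (a), Lemma 4(iii) and log-convexity give $A_t\le L^{-c}$ when $t\le(1-\varepsilon)T$. Now use Eq. (C1).

For (b), take $t=t_1\le(1-c)T$. In Eq. (D2), keep the term $m=t_0$ and let the term $m=0$ absorb the error. This shows that each coordinate of $\lambda^{m_1-1}K^{m_1}s(t_0)$ has variance at least $\lambda^{-2}a_{t_1+1}^2$. By Eq. (D1),

$$\mathbb E\,y_{t_1}(j)^2\ge c\,a_{t_1}^2\ge L^{-o(1)}.$$

On the other hand, Eq. (C1) with $w=1/N$ gives $\bar x(t_1)-\frac12\prec\lambda^{t_1}/\sqrt N\le N^{-c}$. ∎

### 4. Convergence of the field

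Assume from now on that $\sigma>1/2$, so that $m_1/T\to1$. Define

$$X_N(x)=\operatorname{Re}\sum_{\nu\in(-n/2,n/2]^D}\hat K(\nu)^{m_1}W_\nu\,\mathrm e^{2\pi i\nu\cdot x}.$$

Equation (D1) says that, uniformly in $j$ and in probability,

$$y_{t_1}(j)=\lambda^{t_1}N^{-1/2}\big(X_N(j/n)+o(1)\big). \tag{D3}$$

For fixed $\nu\ne0$ we have $\hat K(\nu)^{m_1}\to\mathrm e^{-\mu-\sigma\psi(\nu)}$. By Eq. (D2), $\mathbb E|W_\nu|^2$ is uniformly bounded. It tends to $\kappa^2$ if $\nu=0$ or $\mu<\infty$. By the method of moments, finitely many Fourier coefficients of $X_N$ converge to those of $X$, jointly with $W_*$. The limit of $W_*$ is standard Gaussian, is jointly Gaussian with $X$, and has covariance $1$ with each $X(x)$.

It remains to control high frequencies. For dyadic $q$, let $P_q$ be the part of the sum with $q\le|\nu|<2q$. By Eq. (A1), there is $H\in(0,1)$ with

$$\sum_{q\le|\nu|<2q}\hat K(\nu)^{2m_1}\le Cq^{-2H}.$$

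Fix an even $p>4D/H$. For $q\le\mathrm e^{\sqrt\ell}$, Lemma 8 gives $\|P_q(x)\|_{(p)}\le Cq^{-H}$.

For larger $q$, write $P_q(x)=\sqrt N\lambda^{-t_0}\phi\cdot s(t_0)$, where $\|\phi\|_2\le Cq^{-H}/\sqrt N$. Equation (C1) with $w=|\phi|+N^{-2}$ gives $\|P_q(x)\|_{(p)}\le\ell^Cq^{-H}\le q^{-H/2}$.

Nikolskii's inequality for trigonometric polynomials states that $\sup|P_q|^p\le Cq^D\int_{\mathbb T^D}|P_q|^p$. Consequently

$$\mathbb E\sup|P_q|\le Cq^{-H/4}. \tag{D4}$$

This is summable over dyadic $q$, and the same estimate holds for $X$. Hence $X$ is continuous, and $X_N$ converges in law to $X$ in the uniform norm.

## Appendix E: Saturation and persistence

### 1. Proof of Theorem 1(a)

By Eq. (3), $F$ is $\lambda$-Lipschitz and strictly concave on $[0,1]$. On that interval $0\le\lambda y-F(y)\le Cy^3$, and $F(1)=1$.

For $z\ge0$, the iterates $F^{\circ i}(\lambda^{-i}z)$ thus decrease in steps of at most $C\lambda^{-2i}z^3$. They converge locally uniformly to a $1$-Lipschitz function $\Phi$, which is positive for $z>0$. The identity $\Phi(\lambda z)=F(\Phi(z))$ gives $\Phi(z)\to1$ as $z\to\infty$.

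For $t\le T+r$ we have $A_t=O(1)$. Equation (C3) with $w=K(j,\cdot)$ gives

$$\|y_{t+1}-KF(y_t)\|_\infty\prec g^{1/2}.$$

The map $y\mapsto KF(y)$ is $\lambda$-Lipschitz in the uniform norm. Only $t_0+O(1)$ steps separate $t_1$ from $T+r$, and $\lambda^{t_0}=L^{o(1)}$. The accumulated error from these steps therefore tends to zero.

By Eq. (D4), with probability close to one, $X_N$ is uniformly within a small $\delta$ of a Fourier truncation $\varphi$ whose size and Lipschitz constant are bounded independently of $N$. If $\mu=\infty$, we may take $\varphi$ constant. Compare $y_t$ with

$$v_t(j)=F^{\circ(t-t_1)}\big(\lambda^{t_1}N^{-1/2}\varphi(j/n)\big).$$

If $\varphi$ is constant, then $Kv_t=v_t$. If $\mu<\infty$, then $\sum_xK(x)|x|/n=O(1/\ell)$, so

$$\|Kv_t-v_t\|_\infty=O(\lambda^tN^{-1/2}/\ell).$$

Using Eq. (D3) and summing the amplified errors,

$$\|y_{T+r}-v_{T+r}\|_\infty\le\lambda^r\delta+O(t_0/\ell)+o(1).$$

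Also $v_{T+r}-\Phi(\lambda^{T+r}N^{-1/2}\varphi)\to0$ uniformly. Letting $N\to\infty$ and then $\delta\to0$ proves (a). ∎

### 2. Proof of Theorem 1(b)

Fix $t_2=T+r$ and a small $\eta>0$. Put $\mathcal G=\{j:y_{t_2}(j)\ge1-\eta\}$. Let $r_0\le\infty$ satisfy $\sum_{|x|>r_0}K(x)\le\eta$. Let $\theta_j$ be the first time after $t_2$ at which $s_j=-1$.

Call $j$ *exceptional* if $\theta_j<\infty$ and the ball of radius $(\theta_j-t_2)r_0$ about $j$ lies in $\mathcal G$.

**Lemma 9.** *The expected number of exceptional nodes is at most $C\sqrt\eta\,N$, with $C$ independent of $\eta$ and $r$.*

*Proof.* If $\theta_j<\infty$, choose slots of $j$ that carry $-1$ at time $\theta_j-1$. Choose the single relevant slot if $d_j^\circ=1$, and two slots otherwise.

A chosen slot is *terminal* if its edge is longer than $r_0$ or its endpoint is $-1$ at time $t_2$. Along a nonterminal chosen slot, $\theta$ strictly decreases. Let $U_j$ be the set reached from $j$ through nonterminal chosen slots, including $j$. If $j$ is exceptional, then $U_j\subset\mathcal G$.

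Let $M=\lceil\ell^2\rceil$. We bound the probability that $U_j\subset\mathcal G$ and $|U_j|=u\le2M$. Fix a candidate set $U$. If $U\subset\mathcal G$, then Lemma 5(a) shows that, off a negligible event,

$$K\big(i,\{s^{U,-}(t_2)=-1\}\big)\le\eta\qquad\text{for all }i\in U.$$

This condition depends only on the data outside $U$, on which we now condition.

Suppose $u_2$ nodes of $U$ have two chosen slots. A spanning tree rooted at $j$ uses $u-1$ chosen slots, which leaves $u_2+1$. Each remaining slot is terminal or points into $U$. So it is long, or it points to a node that is $-1$ in $s^{U,-}(t_2)$. These events are conditionally independent, and each has probability at most $2\eta$.

Put $\epsilon_1=\sqrt{2\eta}$ and write

$$(2\eta)^{u_2+1}=\epsilon_1\cdot\epsilon_1^{u_2}\cdot\epsilon_1^{u_2+1}.$$

Assign one factor $\epsilon_1$ to each two-slot node and one to each slot outside the tree. The positions of the tree nodes sum to at most one. A one-slot node contributes the probability $q_1=P(1)+P(2)$ of its rule type. A two-slot node has at most $k^2$ choices of slots. Listing the nodes in breadth-first order, and marking each chosen slot as in or out of the tree, gives

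$$\mathbb P(U_j\subset\mathcal G,\ |U_j|=u)\le\epsilon_1\big[(q_1+k^2\epsilon_1)(1+\epsilon_1)^2\big]^u+\text{negligible}. \tag{E1}$$

For small $\eta$ the bracket is at most $(1+q_1)/2<1$.

Larger sets are handled by the intermediate-size argument of Aizenman and Lebowitz [16]. The size $|U_j|$ is at most one plus the sum of $|U_i|$ over at most two children $i$. Hence, if $|U_j|>2M$, some $U_i\subset U_j$ has size in $[M,2M]$. By Eq. (E1), the probability that any such set lies in $\mathcal G$ is at most $\mathrm e^{-c\ell^2}$. Summing Eq. (E1) over $j$ and $u\le2M$ completes the proof. ∎

Now fix $\varepsilon$. Choose $\eta$ so that $C\sqrt\eta$ is much smaller than $\varepsilon^2$. Almost surely, $X$ has a zero set of volume zero and nonzero extrema. So there is $\delta>0$ such that, with probability at least $1-\varepsilon/2$ for large $N$, both of the following hold:

- For all but $\varepsilon N/2$ nodes $j$, we have $|X_N|\ge\delta$ throughout the ball of radius $\delta$ about $j/n$.
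- If $X_N$ has no zero, then $\min|X_N|\ge\delta$.

Choose $r$ with $\Phi(\lambda^{r-1}\delta)>1-\eta/2$. By part (a), with probability tending to one, $\mathcal G$ contains every node at which $X_N\ge\delta$.

If $\mu<\infty$, take $r_0=nN^{-2c}$. This is admissible for small $c$, by Eq. (2). Since $N^cr_0=o(n)$, a node in the first item with $X_N>0$ is exceptional if it takes the value $-1$ during $(t_2,N^c]$.

If $\min X_N\ge\delta$, then $\mathcal G=V$, and the choice $r_0=\infty$ covers all later times. This also handles $\mu=\infty$, where $X_N$ has no zero with probability tending to one.

Apply Lemma 9 and Markov's inequality in these cases and in their sign-reversed versions. This proves (b). ∎

### 3. Nonzero initial bias

The law with bias $b$ has density

$$\prod_j\big(1+bs_j(0)/\sqrt N\big)=\exp\big(bW_*-b^2/2+o(1)\big)$$

with respect to the unbiased law. The second moment of this density is at most $\mathrm e^{b^2}$. An event of unbiased probability $\varepsilon$ thus has biased probability at most $\mathrm e^{b^2/2}\sqrt\varepsilon$, which transfers (a) and (b).

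By Appendix D.4 and uniform integrability, the limit law of $X_N$ is the unbiased limit tilted by $\exp(bW-b^2/2)$, where $W$ is the limit of $W_*$. Since $\operatorname{Cov}(X(x),W)=1$, the tilt adds the constant $b$. This completes the proof of Theorem 1. ∎
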